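# The Minimax Output–Calibration Frontier in Parallel Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel sampler can repair the dependence lost by simultaneous draws if its predictor departs from the true conditional marginals. Li, Jin, Wei and Wang computed the price of this repair for infinitesimal perturbations of a product law in fixed dimension, and left stronger dependence open. We determine the minimax tradeoff over all distributions on $d$ coordinates with a fixed finite alphabet. As $d\to\infty$, the output divergence $\mathcal D$ and the total calibration loss $\mathcal C$ have the frontier $e^{-\mathcal D}+e^{-\mathcal C}=1$ if and only if the round budget $T$ satisfies $\log d\ll T\ll d$. One schedule library, chosen without knowledge of the target, attains this curve. Thus output divergence $\delta$ costs about $\log(1/\delta)$ nats of calibration for the whole sequence, however strong the dependence. We also show that the local frontier is not uniform in the dimension. For bounded-degree Ising models at a fixed small coupling, where the local cost is linear in $d$, two rounds make both losses exponentially small. The results concern existence and do not give efficient predictors.

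**Keywords:** parallel sampling, masked diffusion models, randomized schedules, calibration, soft covering

## 1 Introduction

Masked diffusion models fill in a sequence over several rounds, drawing the coordinates of each round independently from a learned predictor (Sahoo et al., 2024). The predictor can be judged in two ways. Its *calibration loss* measures how well it predicts masked coordinates of real data. Its *output divergence* measures how far the generated sequence is from the target law. When a round contains several coordinates, these criteria conflict. A perfectly calibrated predictor can need linearly many rounds to produce an accurate output (Feng et al., 2025; Chen et al., 2026).

Li et al. (2026b) quantify the conflict near a product law. Their main theorem gives the exact frontier between the two losses, to second order in the size of the perturbation. An interaction $f_A$ that the schedule retains with probability $c_A$ is restored at a cost proportional to $(1-c_A)^2\|f_A\|^2/c_A$. These costs add over interactions, and an interaction with $c_A=0$ cannot be restored. The dimension stays fixed while the perturbation vanishes, so the theorem does not say what accuracy costs for a long, dependent sequence. Going beyond weak dependence is the first open problem they list.

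We solve the minimax form of this problem. Fix the schedule library first, let the target be arbitrary, and allow the predictor a total calibration loss of $b$ nats. Theorem 1 shows that the best worst-case output divergence tends to

$$F_\star(b)=-\log(1-e^{-b})$$

for every $b>0$ exactly when $\log d\ll T\ll d$. For example, five nats of calibration loss, summed over all coordinates, suffice for output divergence below $0.007$ on every sufficiently long target. We assume nothing about the support, the strength of the dependence or the retention of interactions.

The costs do not add because calibration is measured on contexts drawn from the data, whereas generation visits contexts drawn by the sampler. The predictor can pay once to correlate some early values with the random schedule. This correlation almost disappears from the output when the schedule is averaged out, but it lets the predictor recognize its own contexts. Later corrections are made only on those contexts and are almost free.

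**Contributions.**

1. **A frontier for arbitrary targets.** One library attains $F_\star$ for all targets, and no library with $o(d)$ rounds improves on it (Theorem 1(i) and (ii)). The regularized objective has a closed-form minimax value (Corollary 2).
2. **The exact range of round budgets.** With $O(\log d)$ rounds the frontier is strictly worse at some budgets. With $\Omega(d)$ rounds it is strictly better at some budgets (Theorem 1(iii)).
3. **Collapse at fixed coupling.** For weakly coupled Ising models and independent round labels, two rounds make both losses $e^{-\Omega(d)}$ (Theorem 3 and Corollary 4).

**Organization.** Section 2 defines the model. Section 3 states the frontier and sketches its proof, Section 4 treats fixed coupling, and Section 5 discusses limitations. Appendix A lists notation, and Appendices B and C prove Theorem 1.

### 1.1 Related work

The closest work is Li et al. (2026b), whose sampler and two losses we use unchanged. Li and Cai (2025), Lavenant and Zanella (2025) and Chen et al. (2026) analyze the schedule-averaged divergence, which miscalibration can only increase. Li et al. (2026a) and Wu (2026) show that mixing over schedules can greatly reduce the output divergence, using exact conditionals for structured families of targets. Jiang et al. (2026) simulate parallel algorithms with diffusion language models that write additional chain-of-thought tokens. Our sampler has no additional tokens and must remain calibrated.

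Several ingredients are borrowed. Approximating a law by a random table of samples is soft covering (Wyner, 1975; Han and Verdú, 1993). Correlating text with a key while preserving its law is the idea of distortion-free watermarking (Kuditipudi et al., 2024), and Christ et al. (2024) change the sampling rule once enough surprisal has accumulated. Geometrically growing batches appear in Chen et al. (2026). Replacing a random choice by a finite sample that serves every input follows Newman (1991). Linear codes are established hard instances for parallel sampling (Anari et al., 2024; Chen et al., 2026). Wu (2026) spends an output budget by giving weight about $e^{-\mathcal D}$ to an accurate sampler, and Li et al. (2026a) exploit the fact that an independently drawn first batch can be distinguished from a correlated one. Our contribution is the matching of upper and lower bounds on calibration for a single shared predictor.

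## 2 Parallel sampling with a shared kernel

Fix $\Sigma=\{0,\dots,v-1\}$ with $v\ge2$. A target is any law $p$ on $\Sigma^d$, and $p(x_C)$ denotes its marginal on $C\subseteq[d]$. Logarithms are natural.

A *schedule* $s=(B_1,B_2,\dots)$ is an ordered partition of $[d]$ into batches, one per round. Write $C_t=B_1\cup\dots\cup B_t$. A *library* $\pi$ is a law on schedules. A *context* is a pair $(C,x_C)$, and a *kernel* $K$ assigns a law $K_j(\cdot\mid C,x_C)$ on $\Sigma$ to each context and each $j\notin C$. The kernel is shared: it sees neither the order in which $C$ was revealed nor the next batch. The output laws are

$$q_{s,K}(x)=\prod_t\prod_{j\in B_t}K_j(x_j\mid C_{t-1},x_{C_{t-1}}),\qquad q_{\pi,K}=\mathbb E_{s\sim\pi}\,q_{s,K}.$$

The calibration loss along one schedule is

$$\mathcal C^s_p(K)=\mathbb E_{X\sim p}\sum_t\sum_{j\in B_t}\mathrm{KL}\big(p(X_j=\cdot\mid X_{C_{t-1}})\,\big\|\,K_j(\cdot\mid C_{t-1},X_{C_{t-1}})\big).$$

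The two losses for a library are

$$\mathcal D_p(K)=\mathrm{KL}(p\,\|\,q_{\pi,K}),\qquad \mathcal C_p(K)=\mathbb E_{s\sim\pi}\,\mathcal C_p^s(K).$$

Neither is divided by $d$.

**Minimax model.** Define

$$F_\pi(b;p)=\min\{\mathcal D_p(K):\mathcal C_p(K)\le b\},\qquad F_{d,T}(b)=\inf_\pi\sup_pF_\pi(b;p),$$

where the infimum is over libraries with at most $T$ rounds. Both losses are jointly lower semicontinuous in $(p,K)$, and the kernels form a compact set. Hence the minimum exists and $F_\pi(b;\cdot)$ is lower semicontinuous. In particular, restricting the supremum to full-support targets does not change $F_{d,T}$.

## 3 The minimax output–calibration frontier

**Theorem 1 (Sharp frontier for arbitrary targets).** *Fix the alphabet size $v\ge2$.*

(i) *Achievability. There is $d_0(v)$ with the following property. If $d\ge d_0(v)$ and $1/\log d\le\gamma\le v^{-10}$, then there is a library with at most $2\gamma^{-1}\log d$ rounds such that, for every target $p$ and every $w\in[1/d,1-1/d]$, some shared kernel satisfies*

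$$\mathcal D_p(K)\le\log\frac1w+4\gamma\,\frac{1-w}{w}+\frac4d,\qquad \mathcal C_p(K)\le(1+2\sqrt\gamma)\log\frac1{1-w}+3\sqrt\gamma. \tag{1}$$

(ii) *Converse. Let $\ell\ge1$ be an integer with $\eta:=2\ell T/d+(2\ell+2)2^{-\ell}<1$. For every library with at most $T$ rounds, there is a target $p$ for which every kernel satisfies*

$$\mathcal C_p(K)\ge(1-\eta)\log\frac1{1-e^{-\mathcal D_p(K)}}-2\eta. \tag{2}$$

(iii) *Frontier. For a sequence of round budgets $T=T(d)$,*

$$\boxed{\ \lim_{d\to\infty}F_{d,T}(b)=-\log(1-e^{-b})\quad\text{for every }b>0\ }$$

*holds if and only if $T/\log d\to\infty$ and $T/d\to0$.*

Part (i) is also useful with $\gamma$ fixed. Taking $\gamma=v^{-10}$ and $w=1-\delta$, where $1/d\le\delta\le1/2$, gives output divergence $O(\delta)$ and calibration loss $O(\log(1/\delta))$ in $O(\log d)$ rounds. The kernels we construct are strictly positive when $p$ has full support.

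**Proof sketch.** The library mixes many orderings, called keys, and reshuffles a quarter of the positions afresh on each run. After a short serial phase, the set of revealed coordinates identifies the key. The key selects a stored word $z$, and the kernel uses the exact conditionals of a law with an added atom of mass $w$ at $z$.

The sampler then follows $z$ with probability at least about $w$, at calibration cost at most about $-\log(1-w)$. Both estimates hold because, under slowly growing batches, a set of coordinates usually has a unique *earliest* member. Retention in the local theory concerns the latest member instead.

Once agreement with $z$ has probability at most $d^{-3}$ under the data, the kernel treats that agreement as proof that it generated the context. It then reads each batch from a stored completion, which preserves the dependence within the batch. The reshuffled positions provide enough different contexts for the stored completions to average to the target.

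For the converse, we choose a linear code whose dimension usually falls well inside a batch. The true conditionals are fair coins up to and including that batch, but fair coins almost never produce a codeword. Raising the probability of a codeword to $w$ therefore costs about $-\log(1-w)$, and leaves output divergence at least $-\log w$.

### 3.1 Regularization selects a point of the frontier

Training on the output likelihood plus $\lambda$ times the mean path likelihood amounts to minimizing $\mathcal D_p+\lambda\mathcal C_p$ (Li et al., 2026b).

**Corollary 2 (Minimax regularized value).** *If $\lambda>0$, $T/\log d\to\infty$ and $T/d\to0$, then*

$$\inf_\pi\sup_p\min_K\{\mathcal D_p(K)+\lambda\mathcal C_p(K)\}\longrightarrow\psi(\lambda):=(1+\lambda)\log(1+\lambda)-\lambda\log\lambda.$$

**Proof.** The minimum of $-\log w-\lambda\log(1-w)$ is $\psi(\lambda)$, attained at $w=1/(1+\lambda)$. For the upper bound, use this $w$ in (1) with $\gamma=\max\{1/\log d,\,2\log d/T\}$. For the lower bound, (2) gives $\psi((1-\eta)\lambda)-2\lambda\eta$, and $\eta\to0$ when $\ell=\lceil\log_2(d/T)\rceil$. ∎

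## 4 Two rounds at fixed coupling

For some targets the sampler's contexts can be recognized at no cost, because an independently drawn first batch already looks different from the data. No specially designed library is then needed.

Let the alphabet be binary. Place each coordinate independently in the first round with probability $2/3$ and in the second otherwise, omitting empty batches. For the first batch $C$, define the overlap

$$\omega(p)=\mathbb E_C\sum_{x_C}\min\{p(x_C),2^{-|C|}\}.$$

**Theorem 3 (Two-round recovery).** *Suppose that $p$ has uniform one-coordinate marginals and that $p(x_j\mid x_1,\dots,x_{j-1})\ge1/3$ for all $j$ and $x$. Then some shared kernel satisfies*

$$\mathcal D_p(K)\le3d\big(\omega(p)+(2/3)^{d/2}\big),\qquad \mathcal C_p(K)\le d^2\,\omega(p).$$

**Proof.** Construct a pair $(C,X)$ one coordinate at a time. With probability $2/3$, put $j$ in $C$ and draw $X_j$ uniformly. Otherwise draw $X_j$ from the law $3p(\cdot\mid X_1,\dots,X_{j-1})-1$. Then $X\sim p$. Moreover, $(C,X_C)$ is uniform on the $3^d$ contexts, which is its law after a first round of fair coins.

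Independently for each context $h$, draw $Y^h$ from the law of $X$ given $(C,X_C)=h$. Put $\widehat q=3^{-d}\sum_h\delta_{Y^h}$. Then $\widehat q(x)$ has mean $p(x)$ and variance at most $3^{-d}p(x)$. By Cauchy–Schwarz, some table $(Y^h)$ has $\|\widehat q-p\|_1\le(2/3)^{d/2}$. Fix such a table.

Call $h=(C,x_C)$ *flagged* if $p(x_C)<2^{-|C|}$. On flagged contexts let

$$K_j=(1-e^{-d})\,\delta_{Y^h_j}+e^{-d}\,p(X_j=\cdot\mid x_C),$$

and elsewhere use the exact conditionals. The empty context is not flagged, so the first round consists of fair coins. A data context is flagged with probability at most $\omega(p)$, and each coordinate then costs at most $d$. This proves the calibration bound.

A sampler context is unflagged with probability at most $\omega(p)$. Writing $q=q_{\pi,K}$, we obtain

$$\mathrm{TV}(p,q)\le\omega(p)+de^{-d}+\tfrac12(2/3)^{d/2}\le\omega(p)+(2/3)^{d/2}.$$

The schedule with $C=[d]$ gives $q(x)\ge3^{-d}$ for all $x$. Where $p>q$, we therefore have $p\log(p/q)\le(p-q)(1+\log(p/q))\le3d\,(p-q)$. Summing proves the output bound. ∎

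**Corollary 4 (Ising models).** *Let $p(x)\propto\exp(\epsilon\sum_{ij\in E}x_ix_j)$ on $\{-1,1\}^d$, for a graph with all degrees between $1$ and $\Lambda$. Suppose that $0<|\epsilon|\Lambda\le\frac12\log2$. There is $c=c(\epsilon,\Lambda)>0$ such that, for all large $d$, some shared kernel for the library above has $\mathcal D_p(K)+\mathcal C_p(K)\le e^{-cd}$.*

**Proof.** The marginals are uniform by symmetry, and every one-coordinate conditional probability is at least $1/(1+e^{2|\epsilon|\Lambda})\ge1/3$. It remains to bound $\omega(p)$.

Greedily choose $m=\Omega_\Lambda(d)$ edges with pairwise disjoint closed neighborhoods. Call a chosen edge *visible* if its closed neighborhood lies in $C$. These events are independent, and each has probability at least $(2/3)^{2\Lambda}$.

Given the other spins in $C$, the endpoint pairs of the visible edges are independent. Each has one of finitely many laws, all with odds ratio $e^{4\epsilon}\ne1$. The affinity $\sum\sqrt{PQ}$ between such a law and the uniform law is thus at most $1-c'$, for some $c'(\epsilon,\Lambda)>0$. Since $\min\{P,Q\}\le\sqrt{PQ}$ and affinities multiply, $\omega(p)\le(1-c'(2/3)^{2\Lambda})^m$. ∎

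In this library every pair has retention $4/9$. For a fixed graph and $\epsilon\to0$, the theorem of Li et al. (2026b) prices the removal of the leading output error at $(\frac{25}{72}+o(1))\epsilon^2|E|$ nats. Corollary 4 shows that at fixed $\epsilon$ the price vanishes as the graph grows. The two limits do not commute.

## 5 Discussion

**What the frontier explains.** Near a product law in fixed dimension, generated contexts and data contexts are almost indistinguishable, so every correction is paid for in calibration. In high dimension the predictor can make them distinguishable and pay only for doing so. A bounded excess prediction loss can therefore reduce the worst-case number of rounds from linear to logarithmic.

**Limitations and open problems.** Theorem 1 is sharp in the minimax sense. It does not compute $F_\pi(b;p)$ for each target and library, and the local theorem remains more precise in its own regime. Our kernels are tables of exponential size, and the threshold $d_0$ is far beyond practical lengths. The library is designed so that a context identifies its key, and we do not know whether a fully uniform random order attains the same frontier for all targets. It is also open for which targets an efficiently computable or learnable kernel can approach the frontier.

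## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal D_p$, $\mathcal C_p$, $\mathcal C_p^s$ | output divergence, calibration loss, calibration loss along $s$ |
| $B_t$, $C_t$ | batch of round $t$, coordinates revealed by the end of round $t$ |
| $D(x,x')$ | the disagreement set $\{j:x_j\ne x_j'\}$ |
| $t(D)$ | first round whose batch meets the nonempty set $D$ |
| $\chi_s(D)$ | $\lvert D\cap B_{t(D)}\rvert-1$, with $\chi_s(\varnothing)=0$ |
| $h_2$ | binary entropy |

Thus $\chi_s(D)=0$ when $D$ has a unique earliest member. Other symbols are local to the appendix in which they appear.

## Appendix B. Proof of Theorem 1(i)

Throughout, $d$ is sufficiently large in terms of $v$, and $1/\log d\le\gamma\le v^{-10}$.

### B.1 Adding an atom

**Lemma 5.** *Let $\nu$ be a law on $\Sigma^d$, let $\nu(z)>0$, and let $0<w<1$. Let $\widetilde K$ consist of the exact conditionals of $w\delta_z+(1-w)\nu$. For a schedule $s$, put $\Delta=\mathbb E_{X'\sim\nu}\,\chi_s(D(z,X'))^2$. Then*

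$$-\log q_{s,\widetilde K}(z)\le\log\frac1w+\frac{1-w}{w}\Delta,\qquad \mathcal C^s_\nu(\widetilde K)\le(1+\sqrt\Delta)\log\frac1{1-w}+\sqrt{2\Delta}.$$

**Proof.** Write $D=D(z,X')$ and $\chi=\chi_s(D)$. Put $g(C)=\nu(z_C)=\mathbb P(D\cap C=\varnothing)$, and abbreviate $g_t=g(C_t)$ and $g_{t,j}=g(C_{t-1}\cup\{j\})$. For $j\in B_t$ we have $g_t\le g_{t,j}\le g_{t-1}$, and

$$\sum_{j\in B_t}(g_{t-1}-g_{t,j})=\mathbb E\big[|D\cap B_t|;\,t(D)=t\big]=g_{t-1}-g_t+\mathbb E[\chi;\,t(D)=t].$$

Let $\Phi$ be increasing and concave on $[0,1]$. Let $\sigma_t$ be the slope of its chord over $[g_t,g_{t-1}]$, or zero if this interval is a point. By concavity, $\Phi(g_{t-1})-\Phi(g_{t,j})\le\sigma_t(g_{t-1}-g_{t,j})$. Summing gives

$$\sum_t\sum_{j\in B_t}\big[\Phi(g_{t-1})-\Phi(g_{t,j})\big]\le\Phi(1)-\Phi(0)+\mathbb E[\chi\,\sigma_{t(D)};\,D\ne\varnothing]. \tag{3}$$

First take $\Phi(g)=\log(w+(1-w)g)$. The left side of (3) is $-\log q_{s,\widetilde K}(z)$, and all slopes are at most $(1-w)/w$. Since $\chi\le\chi^2$, the first bound follows.

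Next put $\kappa=w/(1-w)$ and take $\Phi(g)=g\log(1+\kappa/g)$, with $\Phi(0)=0$. The kernel $\widetilde K$ differs from the conditionals of $\nu$ only at contexts that agree with $z$. At such a context in round $t$, the log ratio of the true conditional to $\widetilde K_j$ equals

- $\log(1+\kappa/g_{t-1})$ at every symbol other than $z_j$;
- $\log(1+\kappa/g_{t-1})-\log(1+\kappa/g_{t,j})$ at $z_j$.

These two cases have $\nu$-probabilities $g_{t-1}-g_{t,j}$ and $g_{t,j}$. Coordinate $j$ therefore contributes exactly $\Phi(g_{t-1})-\Phi(g_{t,j})$, and the left side of (3) is $\mathcal C_\nu^s(\widetilde K)$.

Here $\Phi(1)=\log\frac1{1-w}$, and concavity gives

$$\sigma_t\le\frac{\Phi(g_{t-1})}{g_{t-1}}\le\log\frac1{1-w}+\log\frac1{g_{t-1}}.$$

If $g_{t(D)-1}\le y$, then $D$ avoids the first set $C_t$ with $g_t\le y$, which has probability at most $y$. Hence $\mathbb E[\log^2(1/g_{t(D)-1});\,D\ne\varnothing]\le2$. Applying Cauchy–Schwarz in (3) proves the second bound. ∎

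### B.2 The library

Set

$$r=\lceil30\log d\rceil,\qquad k=30r,\qquad N=d^{6r}.$$

Define $0=a_0<\dots<a_R=d-k$ backwards by $a_{t-1}=\lfloor(1-\gamma)a_t\rfloor$. Then $m_t:=a_t-a_{t-1}=\lceil\gamma a_t\rceil$ and $R\le\gamma^{-1}\log d+1$.

An ordering of $[d]$ defines a schedule as follows. Its first $k$ entries form the *head* $A$ and are revealed one at a time. The other entries occupy *slots* $1,\dots,d-k$, and *main round* $t$ reveals the slots in $(a_{t-1},a_t]$. The number of rounds is $k+R\le2\gamma^{-1}\log d$, because $\gamma^{-1}\ge1024$. In the rest of this appendix, $t$ indexes main rounds, so that $C_0=A$.

Call a slot *free* if its index is divisible by four, and *pinned* otherwise. The library is specified by $N$ orderings. It chooses one of them by a uniform *key* $\theta\in[N]$ and permutes the entries of its free slots uniformly at random.

Let $E_t$ consist of the head and the entries of the pinned slots up to $a_t$. The set $E_t$ depends only on the key, and it satisfies $E_t\subseteq C_t$ and $|E_t|\ge\frac34|C_t|$. For a set $D$ disjoint from $A$, let $\xi_s(D)$ be the indicator that

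$$D\cap E_{t-1}=\varnothing\quad\text{and}\quad|D\cap C_t|>r\qquad\text{for some }t\in[R].$$

**Lemma 6.** *The $N$ orderings can be chosen so that the following hold.*

(a) *For $0\le t<R$, the set $C_t$ determines the key.*

(b) *Let $p$ be any target. Draw $s\sim\pi$ and $X\sim p$ independently, and let $X'$ be a conditionally independent copy of $X$ given $s$ and $X_A$. Then $D=D(X,X')$ satisfies*

$$\mathbb E\,\chi_s(D)^2\le4\gamma,\qquad \mathbb E\,\xi_s(D)\le d^{-18}.$$

**Proof.** Choose the orderings independently and uniformly. We show that each property holds with probability tending to one.

*Identifying the key.* Fix two keys and $t<R$, and put $a=k+a_t$. Use primes for the second key, and suppose that some shuffles give $C_t=C'_t$.

If $a\le d^{1/20}$, we use the consequence $|E_t\cap E'_t|\ge a/2$. This event has probability at most

$$2^a(a/d)^{a/2}=(4a/d)^{a/2}\le d^{-0.45k}\le d^{-13r}.$$

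If $a>d^{1/20}$, we use the consequence that $E_t$ avoids the pinned entries of the last batch of the second ordering. There are at least $\gamma d/2$ such entries, so this event has probability at most $(1-\gamma/2)^{3a/4}\le d^{-13r}$. Thus (a) fails with probability at most $N^2Rd^{-13r}\to0$.

*A uniform ordering.* Fix a head $A$ and a set $D$ disjoint from it, and fill the slots uniformly. Let $i\ge1$, and suppose that the $(i+1)$-st element of $D$ occupies slot $u$ in round $t$. The first $i$ elements then occupy a uniform $i$-subset of $[u-1]$. The fraction of $[u-1]$ lying in round $t$ is at most $(m_t-1)/(a_t-1)\le2\gamma$. Hence $\mathbb P(\chi_s(D)\ge i)\le(2\gamma)^i$, and

$$\mathbb E\,\chi_s(D)^2\le\sum_{i\ge1}(2i-1)(2\gamma)^i\le3\gamma. \tag{4}$$

If $|D\cap C_t|>r$, then $a_t>r$, and the number of pinned slots up to $a_{t-1}$ is at least $\frac34a_{t-1}\ge a_t/2$. Given its size, $D\cap C_t$ occupies a uniform subset of $[a_t]$, so it avoids those slots with probability at most $2^{-r}$. Therefore

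$$\mathbb E\,\xi_s(D)\le R\,2^{-r}\le d^{-19}. \tag{5}$$

*All targets at once.* Put $J=v^kd^{21}$, which is polynomial in $d$. Given a list $\mathbf x=(x^0,\dots,x^J)$ of words and a head $A$, let $i\ge1$ be the first index with $x^i_A=x^0_A$, and set $D_{\mathbf x,A}=D(x^0,x^i)$. If there is no such index, set $D_{\mathbf x,A}=\varnothing$.

Fix $\mathbf x$ and one of the functions $\chi_s(D_{\mathbf x,A})^2$ and $\xi_s(D_{\mathbf x,A})$. Its library average is the mean of $N$ independent variables in $[0,d^2]$, one per key, whose expectations obey (4) or (5). By Hoeffding's inequality, the average exceeds its expectation by more than $d^{-19}$ with probability at most $\exp(-2Nd^{-42})$. There are $v^{d(J+1)}$ lists, and $N$ is superpolynomial. So with probability tending to one, no such excess occurs for any list.

On this event, let $p$ be any target and draw $X^0,X^1,\dots$ independently from $p$. The first later word that agrees with $X^0$ on $A$ is a conditionally independent copy of $X^0$ given $X^0_A$. Its index exceeds $J$ with probability

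$$\sum_{x_A}p(x_A)(1-p(x_A))^J\le v^k/J=d^{-21}.$$

The two expectations in (b) thus exceed the bounds (4) and (5) by at most $2d^{-19}$. ∎

Fix a library with these properties, a target $p$, and $w\in[1/d,1-1/d]$.

### B.3 The kernel and its calibration loss

Contexts of $p$-probability zero affect neither loss, so we consider only contexts and words of positive probability. Draw the following table entries independently:

- for each key $\theta$ and head assignment $x_A$, a word $Z^{\theta,x_A}\sim p(\cdot\mid x_A)$;
- for each context $h=(C,x_C)$ of a main round, a word $Y^h\sim p(\cdot\mid x_C)$.

For a word $z$, let $\tau_\theta(z)$ be the least $t$ with $p(z_{E_t}\mid z_A)\le d^{-3}$, or $R$ if there is none. Then $\tau_\theta(z)\ge1$. Any word that agrees with $z$ on $E_{\tau_\theta(z)}$ has the same value of $\tau_\theta$.

In the head, the kernel uses the exact conditionals. A main-round context $h=(C,x_C)$ determines the round $t$ through $|C|$, and the key $\theta$ through Lemma 6(a). Put $z=Z^{\theta,x_A}$ and $\tau=\tau_\theta(z)$, and define $K_j(\cdot\mid h)$ by three rules.

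1. If $t\le\tau$, use the exact conditional of $w\delta_z+(1-w)\,p(\cdot\mid x_A)$ given $x_C$.
2. If $t>\tau$ and $x_{E_\tau}=z_{E_\tau}$, use $(1-d^{-2})\,\delta_{Y_j^h}+d^{-2}\,p(X_j=\cdot\mid x_C)$.
3. Otherwise use $p(X_j=\cdot\mid x_C)$.

For each realization of the tables, this is a shared kernel.

To bound its calibration loss, condition on the schedule, the head values $x_A$ and the word $z$. Rule 3 costs nothing. Rule 2 is used only when $\tau<R$ and the data agree with $z$ on $E_\tau$, which has probability at most $d^{-3}$. It costs at most $2\log d$ per coordinate, so its total contribution is at most $1/d$.

All calibration terms are nonnegative, so the cost of rule 1 is at most the bound of Lemma 5 with $\nu=p(\cdot\mid x_A)$. By Lemma 6(b), the quantity $\Delta$ in that bound has mean at most $4\gamma$ over $(s,x_A,z)$. Jensen's inequality gives

$$\mathbb E_{\rm tables}\,\mathcal C_p(K)\le(1+2\sqrt\gamma)\log\frac1{1-w}+\sqrt{8\gamma}+\frac1d. \tag{6}$$

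### B.4 The tables average to the target

Fix a word $x$ and a schedule $s$ with key $\theta$. Put $\tau=\tau_\theta(x)$ and $h_t=(C_{t-1},x_{C_{t-1}})$, and define

$$W_s(x)=\frac{\mathbf 1\{Z^{\theta,x_A}_{C_\tau}=x_{C_\tau}\}}{p(x_{C_\tau}\mid x_A)}\prod_{t>\tau}\frac{\mathbf 1\{Y^{h_t}_{B_t}=x_{B_t}\}}{p(x_{B_t}\mid x_{C_{t-1}})}. \tag{7}$$

The factors are independent and have mean one over the tables. The denominators multiply to $p(x\mid x_A)$.

**Lemma 7.** *For any weights $\beta_s(x)\in[-1,1]$ that do not depend on the tables,*

$$\mathbb E_{\rm tables}\,\mathbb E_{X\sim p}\Big|\mathbb E_{s\sim\pi}\big[\beta_s(X)(W_s(X)-1)\big]\Big|\le d^{-12}.$$

**Proof.** Call $(s,x)$ *typical* if $p(x_{C_\tau}\mid x_A)\ge d^{-3r}$. We bound the atypical and typical parts separately.

*Atypical pairs.* If $(s,X)$ is atypical, then $t=\tau$ satisfies

$$p(X_{E_{t-1}}\mid X_A)>d^{-3}\quad\text{and}\quad p(X_{C_t}\mid X_{E_{t-1}})<d^{3-3r}. \tag{8}$$

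Fix $t\in[R]$, and let $X''$ be a conditionally independent copy of $X$ given $s$ and $X_{E_{t-1}}$. Split the event (8) according to whether $X$ and $X''$ differ in at most $r$ coordinates of $C_t$.

Given $s$ and $X''$, the first case allows at most $(vd)^r\le d^{2r}$ values of $X_{C_t}$, each of conditional probability below $d^{3-3r}$. Its probability is at most $d^{3-r}$.

For the second case, take $X'$ as in Lemma 6(b). The law of $(s,X,X'')$ has density

$$\frac{\mathbf 1\{X'_{E_{t-1}}=X_{E_{t-1}}\}}{p(X_{E_{t-1}}\mid X_A)}$$

with respect to the law of $(s,X,X')$. On (8) this density is at most $d^3$. The second case therefore has probability at most $d^3\,\mathbb E\,\xi_s(D(X,X'))\le d^{-15}$.

Summing over $t$, atypical pairs have probability at most $2d^{-14}$. Since $\mathbb E_{\rm tables}|W_s(x)-1|\le2$, they contribute at most $4d^{-14}$.

*Typical pairs.* Let $V(x)$ be the variance, over the tables, of $\mathbb E_s[\beta_s(x)W_s(x);\ (s,x)\text{ typical}]$. By Lemma 6(a), different keys use different table entries. Hence

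$$V(x)\le\frac1N\,\mathbb E_{s,s'}\Big[\mathbf 1\{(s,x)\text{ typical}\}\ \mathbb E_{\rm tables}\,W_s(x)W_{s'}(x)\Big],$$

where $s$ and $s'$ share a uniform key and have independent shuffles. In particular, they have the same $\tau$.

Let $S=\{t\in[R]:C_{t-1}=C'_{t-1}\}$. Pair the corresponding factors of (7) for $s$ and $s'$. Different pairs are independent. The first pair has expected product at most $d^{3r}$, by typicality. A later pair has expected product one if $t\notin S$, and at most $1/p(x_{B_t}\mid x_{C_{t-1}})$ if $t\in S$. Summing out the batches from last to first gives

$$\mathbb E_{X\sim p}\prod_{t\in S}\frac1{p(X_{B_t}\mid X_{C_{t-1}})}\le\prod_{t\in S}v^{m_t}.$$

It follows that

$$\mathbb E_{X\sim p}V(X)\le d^{-3r}\,\mathbb E_{s,s'}\prod_{t\in S}v^{m_t}. \tag{9}$$

Rounds with $m_t\le3$ have $a_t\le3/\gamma$, so together they contribute a factor of at most $v^{3/\gamma}$.

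Now let $m_t\ge4$. The number of free slots up to $a_t$ is $f=\lfloor a_t/4\rfloor\ge a_t/7$. The number $n$ of free slots in round $t$ satisfies $m_t/7\le n\le m_t/2\le\frac23\gamma a_t$. Therefore

$$\binom fn\ge(f/n)^n\ge(5\gamma)^{-m_t/7}\ge v^{m_t}.$$

Fix $s$ and expose $s'$ backwards. Given $C'_R,\dots,C'_t$, the set $C'_{t-1}$ is uniform over $\binom fn$ possibilities, so $t\in S$ has conditional probability at most $v^{-m_t}$. Each such round thus contributes a factor of at most two to the expectation in (9).

That expectation is at most $v^{3/\gamma}2^R\le d^{2r}$, since $\gamma\ge1/\log d$. Hence $\mathbb E_XV(X)\le d^{-r}$, and by Cauchy–Schwarz the typical pairs contribute at most $d^{-r/2}$. Finally, $4d^{-14}+d^{-r/2}\le d^{-12}$. ∎

### B.5 The output divergence

Let $u_s(x)$ be the quantity $-\log q_{s,\widetilde K}(z)$ of Lemma 5, with $z=x$ and $\nu=p(\cdot\mid x_A)$. Put $\bar u(x)=\mathbb E_su_s(x)$. Each factor of $q_{s,\widetilde K}(z)$ lies in $[w,1]$, so $0\le u_s(x)\le d\log d$. Lemmas 5 and 6(b) give

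$$\mathbb E_{X\sim p}\,\bar u(X)\le\log\frac1w+4\gamma\,\frac{1-w}w. \tag{10}$$

Suppose that $W_s(x)>0$. Then the stored word agrees with $x$ on $C_\tau$, so it has the same value of $\tau_\theta$. Along the path to $x$, the head contributes $p(x_A)$. Rounds $t\le\tau$ contribute the same factors as they would with the atom at $x$, and their product is at least $e^{-u_s(x)}$. All later rounds use rule 2 and contribute at least $(1-d^{-2})^d\ge1-1/d$. Consequently, whether or not $W_s(x)>0$,

$$\frac{q_{s,K}(x)}{p(x)}\ge(1-1/d)\,e^{-u_s(x)}\,W_s(x).$$

Use $e^{-u}\ge e^{-\bar u}(1+\bar u-u)$ and average over $s$:

$$\frac{q_{\pi,K}(x)}{p(x)}\ge(1-1/d)\,e^{-\bar u(x)}\,(1+G(x)),\qquad G(x)=\mathbb E_s\big[(1+\bar u(x)-u_s(x))(W_s(x)-1)\big]. \tag{11}$$

The weights in $G$ have absolute value at most $d^2$, so Lemma 7 gives $\mathbb E_{\rm tables}\mathbb E_X|G(X)|\le d^{-10}$. By two applications of Markov's inequality, with probability at least $1-1/d$ over the tables, the set $\mathcal B=\{x:|G(x)|>1/d\}$ has $p(\mathcal B)\le d^{-8}$.

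For such tables, (11) gives $\log(p/q_{\pi,K})\le\bar u+3/d$ outside $\mathcal B$. To handle $\mathcal B$, note that every kernel factor along a path to $x$ is at least $d^{-2}p(x)$. Thus

$$\log\frac{p(x)}{q_{\pi,K}(x)}\le d\log\frac{d^2}{p(x)}.$$

Because $\mathbb P\{\log(1/p(X))>d\log v+y\}\le e^{-y}$, the right side has $L^2(p)$ norm at most $d^3$. By Cauchy–Schwarz, $\mathcal B$ contributes at most $d^{-4}d^3=1/d$ to the divergence. Together with (10) and $\bar u\ge0$, this proves the first bound in (1).

Among these tables, some realization has calibration loss at most $(1-1/d)^{-1}$ times the right side of (6). This equals

$$(1+2\sqrt\gamma)\log\frac1{1-w}+\sqrt{8\gamma}+O\Big(\frac{\log d}d\Big).$$

Since $\gamma\ge1/\log d$, the last term is below $(3-\sqrt8)\sqrt\gamma$. This proves the second bound in (1). ∎

## Appendix C. Proof of Theorem 1(ii) and (iii)

### C.1 A family of hard targets

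Fix integers $k,\ell\ge1$, and label each coordinate *zero*, *copy* or *code*. Zero coordinates equal $0$. All copy coordinates equal one common fair bit. A code coordinate $j$ equals $\langle G_j,M\rangle$, where $G_j\in\mathbb F_2^k$ is fixed and $M$ is an independent uniform element of $\mathbb F_2^k$. This defines a target $p$ on $\{0,1\}^d\subseteq\Sigma^d$.

For a kernel $K$, let $\delta_s$ be the mass that $q_{s,K}$ places outside the support of $p$, and put $\delta=\mathbb E_s\delta_s$. By data processing,

$$\mathcal D_p(K)\ge-\log(1-\delta)\ge\delta. \tag{12}$$

We use two properties of a schedule.

- It is *blocked* if some batch $B_t$ contains a nonempty set $W$ of code coordinates with the following property. Writing $V$ for the code coordinates in $C_{t-1}$, we have $|V|+|W|=k+\ell$, and $(G_i)_{i\in V\cup\{j\}}$ is linearly independent for each $j\in W$.
- It is *tied* if some batch contains two copy coordinates and all earlier batches contain only zero coordinates.

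Put $\alpha_s=(1-2^{-\ell})\,\mathbf 1\{s\text{ blocked}\}+\frac12\,\mathbf 1\{s\text{ tied}\}$ and $\bar\alpha=\mathbb E_s\alpha_s$.

**Lemma 8.** *If $\bar\alpha>0$, every kernel satisfies*

$$\mathcal C_p(K)\ge\bar\alpha\log\frac{\bar\alpha}{\delta\max_s\alpha_s}-h_2(2^{-\ell})-\pi(\text{tied})\log2. \tag{13}$$

**Proof.** Fix $s$, and let $i$ be an earliest copy coordinate if there is one.

Suppose that $s$ is blocked in round $t$. Let $U$ consist of $V\cup W$, together with $i$ if $i\in C_t$. Run the sampler through round $t$, but force the zero coordinates to $0$ and the other copy coordinates to the value of $i$. Let $\widehat q$ be the resulting law on $\Sigma^U$.

Under $p$, the coordinates of $U\cap C_{t-1}$ are independent fair bits, and they determine $X_{C_{t-1}}$ by the same forcing rule. The true conditional of each coordinate of $U$, at the round in which it is drawn, is a fair bit. By the chain rule, the calibration terms of the coordinates in $U$ therefore sum to $\mathrm{KL}(\mathrm{Unif}\{0,1\}^U\,\|\,\widehat q)$.

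The uniform law puts mass at least $1-2^{-\ell}$ outside the support of $p$ on $U$. The law $\widehat q$ puts mass at most $\delta_s$ there. Indeed, the forced and unforced runs can be coupled to agree whenever the unforced output lies in the support of $p$. By data processing, the terms in $U$ sum to at least

$$(1-2^{-\ell})\log(1/\delta_s)-h_2(2^{-\ell}).$$

Suppose that $s$ is tied, and let $j\ne i$ be a second copy coordinate in the batch of $i$. An output in the support must reach the all-zero context before that batch and then draw $x_j=x_i$. Hence $\delta_s\ge\min\{K_j(0),K_j(1)\}$ at that context. The calibration term of $j$ is therefore at least $\frac12\log(1/\delta_s)-\log2$.

Since $j\notin U$, the two contributions add when $s$ is both blocked and tied. Averaging over $s$ and applying Jensen's inequality with weights proportional to $\pi_s\alpha_s$ gives (13). ∎

Say that a batch *straddles* if at most $k-\ell$ code coordinates precede it and at least $k+\ell$ are revealed by its end. Suppose that $s$ has a straddling batch, preceded by $k-y$ code coordinates with $y\ge\ell$. Let $W$ be any $y+\ell$ of its code coordinates, and choose the $G_j$ independently and uniformly. The vectors indexed by $V$ are dependent with probability at most $2^{-y}$. Each vector indexed by $W$ lies in their span with probability at most $2^{-y}$. Hence

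$$\mathbb P(s\text{ is not blocked})\le(y+\ell+1)2^{-y}\le(2\ell+1)2^{-\ell}. \tag{14}$$

### C.2 The converse

Make every coordinate a code coordinate. Choose $k$ uniformly from $[d]$, and then choose the $G_j$ uniformly. For a fixed schedule, each interval $(|C_{t-1}|,|C_t|]$ contains at most $2\ell$ values of $k$ for which batch $t$ does not straddle. By (14), $\mathbb E\,\alpha_s\ge1-\eta$ for every $s$. Some choice of target therefore has $\bar\alpha\ge1-\eta$.

For this target no schedule is tied, so $\alpha_s\le1$. Also $\bar\alpha\log\bar\alpha\ge\bar\alpha-1\ge-\eta$ and $h_2(2^{-\ell})\le(\ell+1)2^{-\ell}\le\eta$. Lemma 8 gives

$$\mathcal C_p(K)\ge(1-\eta)\log(1/\delta)-2\eta.$$

By (12), $\delta\le1-e^{-\mathcal D_p(K)}$, which proves (2). ∎

### C.3 The range of round budgets

**Sufficiency.** Suppose that $T/\log d\to\infty$ and $T/d\to0$. Apply (i) with $\gamma=\max\{1/\log d,\,2\log d/T\}\to0$ and any fixed $w\in(0,1-e^{-b})$. For large $d$ the calibration loss is at most $b$, so $\limsup F_{d,T}(b)\le-\log w$. Letting $w$ increase to $1-e^{-b}$ gives the upper bound $F_\star(b)$.

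Apply (ii) with $\ell=\lceil\log_2(d/T)\rceil$, so that $\eta\to0$. This gives the matching lower bound

$$F_{d,T}(b)\ge F_\star\Big(\frac{b+2\eta}{1-\eta}\Big)\longrightarrow F_\star(b).$$

**Linearly many rounds do better.** Suppose that $T\ge d/m$ along a subsequence, for a fixed integer $m$. Cut a uniform ordering into batches of size at most $m$ and use exact conditionals. We repeat the information-curve calculation of Chen et al. (2026) and Lavenant and Zanella (2025).

Let $H_a$ be the average entropy of a coordinate given $a$ random other coordinates, and put $H_d=0$. This sequence is nonincreasing and lies in $[0,\log v]$. Convexity and the chain rule give

$$\mathcal D_p(K)\le\sum_t\ \sum_{|C_{t-1}|\le a<|C_t|}\big(H_{|C_{t-1}|}-H_a\big)\le(m-1)\sum_t\big(H_{|C_{t-1}|}-H_{|C_t|}\big)\le(m-1)\log v.$$

Thus $F_{d,T}(b)\le(m-1)\log v$, which is less than $F_\star(b)$ for small $b$.

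**Logarithmically many rounds do worse.** Suppose that $T\le L\log d$ along a subsequence, for a fixed $L\ge1$. Choose a real number $n$ with $\log n$ uniform on $[\frac13\log d,\frac23\log d]$. Label each coordinate independently as copy with probability $1/n$, as code with probability $1/n$, and as zero otherwise. Choose the $G_j$ uniformly. The constants $k$ and $\ell$ are fixed below.

Fix a schedule, list its coordinates by round, and call the numbers $|C_t|$ its boundaries. For $0<x<y$, a union bound gives

$$\mathbb P\{\text{some boundary lies in }[xn,yn]\}\le3L\log(y/x). \tag{15}$$

Put $\varepsilon=1/(6L)$. By (15), with probability at least $1/2$ no boundary lies in $[n,(1+\varepsilon)n]$. In that case the schedule is tied if all positions up to $n$ are zero coordinates and at least two positions in $(n,(1+\varepsilon)n]$ are copy coordinates. Given $n$, the probability of this labeling event tends, uniformly in $n$, to

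$$e^{-2}\big(1-(1+\varepsilon)e^{-\varepsilon}\big)>0.$$

So there is $c=c(L)>0$ such that, for large $d$, every schedule is tied with probability at least $4c$.

Choose $\ell$ with $(2\ell+2)2^{-\ell}\le c/3$, and choose $\zeta\in(0,1)$ with $3L\log\frac{1+\zeta}{1-\zeta}\le c/3$. By Chebyshev's inequality, a large enough constant $k$ has the following property for large $d$. Except with probability $c/3$, the first $(1-\zeta)kn$ positions contain at most $k-\ell$ code coordinates, and the first $(1+\zeta)kn$ contain at least $k+\ell$.

By (15), the schedule then has a straddling batch with probability at least $1-2c/3$. Using (14), we obtain

$$\mathbb E\,\alpha_s\ge(1-c)+\tfrac12\cdot4c=1+c.$$

Every library therefore has a target with $\bar\alpha\ge1+c$. Since $\alpha_s\le3/2$, Lemma 8 gives

$$\mathcal C_p(K)\ge(1+c)\log\frac1\delta-\frac3{2e}-2\log2\ge(1+c)\log\frac1\delta-2.$$

By (12), $F_{d,T}(b)\ge e^{-(b+2)/(1+c)}$ for all large $d$ in the subsequence. This exceeds $2F_\star(b)$ for large $b$, because $F_\star(b)\sim e^{-b}$ as $b\to\infty$.

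If either condition in (iii) fails, one of these two subsequences exists, and the stated limit fails for some $b$. ∎
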